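# Exact Realization of Frontier Maps in Multi-objective Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which multifunctions are frontier maps of multi-objective optimal control problems with a fixed horizon, a box of controls and no state or endpoint constraints, the parameter being the initial state. For polynomial data with rational coefficients and bounded trajectories, the closed upper image is the envelope of a compact family of paraboloids. The coefficient set of this family can be generated to $k$ binary digits in nondeterministic space $O(k)$ and time $O(2^{2k})$. Our main result is a converse: every such envelope with the time bound $O(2^{k/22})$ occurs exactly, on a full cube of initial states, for a problem with the state equation $\dot x=Bu$ and nonconvex quadratic costs. If continuous semialgebraic terminal costs are admitted and the auxiliary states start at zero, we obtain a complete characterization by Hölder continuity and nondeterministic linear space. As an application, a linear-quadratic frontier can be a Lipschitz curve that is nowhere Clarke regular. In another such problem, the Clarke coderivative is a whole line for every multiplier on a part of the frontier of positive length, for an open set of initial states.

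**Keywords** Multi-objective parametric optimal control · Frontier map · Clarke coderivative · Linear-quadratic problem · Exact penalty · Space complexity

**Mathematics Subject Classification** 49J53 · 49K40 · 49N10 · 90C29 · 68Q15

## 1 Introduction

The solution of a multi-objective optimal control problem is a set of efficient cost vectors. The frontier map records how this set depends on the parameters of the problem. It plays the role of the value function, and sensitivity analysis aims to describe its first-order behavior.

Toan and Thuy [17], continuing [16], expressed the Clarke coderivative of the frontier map through the adjoint equation, for nonconvex costs and a nonlinear state equation. Their theorem assumes tangential or normal regularity of the frontier map and of related multifunctions. Hypotheses placed on the unknown map are common in this subject; see [6, 10, 15] for the corresponding theory in mathematical programming. One would like to derive them from the data, at least at most points and for simple data. This leads to a more basic question: *which multifunctions are frontier maps?*

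For polynomial programs in finite dimensions the frontier map is semialgebraic, hence well behaved outside a set of smaller dimension [7]. For convex linear-quadratic control there is a theory of regular synthesis [5] and of explicit parametric solutions [12]. Value functions of analytic control problems are subanalytic under assumptions that exclude singular minimizers [18]. On the other hand, subanalyticity can fail [13], and an optimal synthesis can be chaotic [19]. These results give sufficient conditions for tameness or individual counterexamples. We know of no description of the class of frontier maps, or even of value functions, that polynomial data can produce.

In this paper we give such a description. For a compact set $\mathcal M$ of $s\times(d+1)$ matrices and a number $\kappa$, put
$$\Gamma_{\mathcal M,\kappa}(w)=\{M\bar w+\kappa\|w\|^2\mathbf 1:\ M\in\mathcal M\},\qquad \bar w=(1,w),\quad w\in[0,1]^d,$$
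where $\mathbf 1=(1,\dots,1)$. For problems with rational data and bounded trajectories we prove the following.

- The closed upper image of every polynomial problem has the form $\Gamma_{\mathcal M,\kappa}+\mathbb R^s_+$, where $\mathcal M$ can be generated to $k$ digits in nondeterministic space $O(k)$ and time $O(2^{2k})$.
- Conversely, if time $O(2^{k/22})$ suffices with the same space bound, then $\operatorname{Min}\Gamma_{\mathcal M,\kappa}$ is exactly the frontier map of a time-invariant, nonconvex linear-quadratic problem (Theorem 4.1).
- With continuous semialgebraic terminal costs and fixed initial values of the auxiliary states, the gap between the time bounds disappears, and we obtain a necessary and sufficient condition (Theorem 4.2).

Thus, apart from a bound on computing time, the only geometric restriction on a polynomial frontier map is a vector form of semiconcavity, and a linear state equation imposes no further one. In particular, every Lipschitz semiconcave function computable in polynomial time and linear space is a linear-quadratic value function. The dimensions of our problems depend on the prescribed map. We do not determine the optimal exponent, and we make no claim about generic data.

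Several ingredients of the proof have predecessors. Machines were simulated by systems with piecewise constant derivatives in [2], and with infinitely many steps in finite time in [1]. The passage from space-bounded machines to counter machines is classical [9]. Complexity classes were related to polynomial differential equations in [4]. A polynomial functional with an interval of critical values appears in [11].

The main difficulty here is exactness. There are no state constraints to enforce the simulation, and a quadratic penalty allows the controller to falsify its result by $\delta$ at the price $\delta^2$. We therefore let the simulated machine carry its own adjoint variables and subtract the first-order effect of its errors. This adapts the ideas of exact augmented Lagrangians [8] and of adjoint error correction [14] to an infinite computation with quadratic costs.

Section 2 states the problem and collects auxiliary facts. Section 3 proves an error bound for linear-quadratic functionals. Section 4 derives the main theorems and gives three examples concerning the Clarke coderivative.

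## 2 Problem Formulation and Auxiliary Results

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the largest absolute value of the entries of a vector or matrix. Distances, including the Hausdorff distance $d_H$, refer to $|\cdot|$. We put $c_+=\max\{c,0\}$.

### 2.1 Control Problem

We consider the problem
$$\operatorname{Min}_{\mathbb R^s_+}J(\alpha,u),\qquad J^i(\alpha,u)=g^i(x(1))+\int_0^1L^i(x(t),u(t))\,dt,\quad i=1,\dots,s, \tag{1}$$
with the state equation
$$\dot x(t)=\varphi(x(t),u(t))\ \text{ a.e.},\qquad x(0)=\alpha\in[0,1]^n, \tag{2}$$
and measurable controls satisfying
$$u(t)\in[0,1]^m. \tag{3}$$
We always assume that the solutions of (2)–(3) exist on $[0,1]$ and are uniformly bounded. The problem is called

- *polynomial* if $\varphi,L^i,g^i$ are polynomials with rational coefficients;
- *linear-quadratic* if, moreover, $\varphi(x,u)=Bu$ and all $L^i,g^i$ have degree at most two (convexity is not required);
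- *semialgebraic* if $\varphi,L^i$ are polynomials with rational coefficients and the $g^i$ are continuous semialgebraic functions defined over $\mathbb Q$.

Let $F(\alpha)$ be the set of attainable vectors $J(\alpha,u)$. For $D\subset\mathbb R^s$ put $\operatorname{Min}D=\{y\in D:(y-\mathbb R^s_+)\cap D=\{y\}\}$. The *frontier map* is $\mathcal F(\alpha)=\operatorname{Min}F(\alpha)$, and the *closed upper image* is $\operatorname{cl}F(\alpha)+\mathbb R^s_+$.

Let $\Gamma:[0,1]^d\rightrightarrows\mathbb R^s$ have nonempty compact values. A problem with $n\ge d$ *realizes* $\Gamma$ if
$$\Gamma(w)\subset F(\alpha)\subset\Gamma(w)+\mathbb R^s_+\qquad\text{for all }\alpha=(w,\alpha')\in[0,1]^n. \tag{4}$$
In this case $\mathcal F(\alpha)=\operatorname{Min}\Gamma(w)$, and the domination property $F(\alpha)\subset\mathcal F(\alpha)+\mathbb R^s_+$ holds. We allow $d=0$, with $\bar w=1$.

### 2.2 Reduction of a Polyhedral Control Set to a Box

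The following lemma will allow us to work with a finite union of polytopes in place of (3).

**Lemma 2.1** *Let $\Sigma$ be a nonempty finite union of rational polytopes. There are a rational linear map $A$ on some $\mathbb R^m$, with range in the span of $\Sigma$, and a rational quadratic polynomial $p$, nonnegative on $[0,1]^m$, such that*
$$\Sigma=\{Au:u\in[0,1]^m,\ p(u)=0\},\qquad \operatorname{dist}(Au,\Sigma)\le Cp(u)\quad\text{on }[0,1]^m.$$

**Proof** A polytope with $r+1$ vertices is an affine image of the standard simplex. Each point of the simplex has a barycentric coordinate at least $1/(r+1)$. Its other $r$ coordinates lie in a grid box of side $(r+1)^{-2}$, on which their sum is at most $1-(r+1)^{-1}+r(r+1)^{-2}<1$. Hence $\Sigma$ is a finite union of rational sets $v_\sigma+A_\sigma[0,1]^{r_\sigma}$.

For $u=(\theta_\sigma,\xi_\sigma)_\sigma$ with $\theta_\sigma\in[0,1]$ and $\xi_\sigma\in[0,1]^{r_\sigma}$, put
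$$Au=\sum_\sigma(\theta_\sigma v_\sigma+A_\sigma\xi_\sigma),\qquad p(u)=\Big(1-\sum_\sigma\theta_\sigma\Big)^2+\sum_\sigma(1-\theta_\sigma)\Big(\theta_\sigma+\sum_l\xi_{\sigma l}\Big).$$
Every point of $\Sigma$ is the image of a zero of $p$. If $p(u)$ is small, each $\theta_\sigma$ is within $2p(u)$ of $0$ or $1$. Exactly one of them is near $1$, and $\sum_l\xi_{\sigma l}\le2p(u)$ for the others. This gives the estimate for small $p(u)$, and boundedness gives it otherwise. □

### 2.3 Some Facts from Complexity Theory and Variational Analysis

Let $\gamma>0$. A nonempty compact subset $\mathcal M$ of a Euclidean space belongs to the class $\mathcal C(\gamma)$ if it has a *generator*, that is, a nondeterministic multitape Turing machine with the following properties.

- On the unary input $k$, every branch halts within $O(2^{\gamma k})$ steps and uses $O(k+1)$ cells.
- The dyadic points written by the accepting branches form a set at Hausdorff distance $O(2^{-k})$ from $\mathcal M$.

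After a shift of $k$, this distance may be assumed to be at most $2^{-k}$. Each class is closed under finite unions and under polynomial maps with rational coefficients. Put $\mathcal C(\infty)=\bigcup_\gamma\mathcal C(\gamma)$. A machine that halts on every branch in space $O(k)$ runs for at most $2^{O(k)}$ steps, so $\mathcal C(\infty)$ is defined by nondeterministic linear space alone.

A function on a rational cube is *quickly computable* if a deterministic machine evaluates it at $k$-digit points, with error at most $2^{-k}$, in polynomial time and space $O(k)$. The graph of a quickly computable Lipschitz function belongs to every $\mathcal C(\gamma)$.

A continuous semialgebraic function $g$ is Hölder continuous on bounded sets, by the Łojasiewicz inequality. If it is defined over $\mathbb Q$, the relation $g(x)\le y$ is a Boolean combination of polynomial inequalities with rational coefficients [3]. Thus $g$ can be evaluated by bisection in linear space.

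For a locally closed set in finite dimensions, the Clarke normal cone $N_C$ is the closed convex hull of the limits of Fréchet normals at nearby points. Its polar is the Clarke tangent cone $T_C$. The set is *Clarke regular* at a point if $T_C$ equals the Bouligand tangent cone. In finite dimensions this is equivalent to both the tangential and the normal regularity used in [17]. The Clarke coderivative is
$$D_C^*\mathcal F(\alpha,y)(y^*)=\{\alpha^*:(\alpha^*,-y^*)\in N_C((\alpha,y);\operatorname{gph}\mathcal F)\}.$$

## 3 An Error Bound for Linear-Quadratic Functionals

In this section $\nu\ge1$ is an integer and $\mathcal M\subset\mathbb R^{s\times(d+1)}$ belongs to $\mathcal C(\nu/22)$. We construct a penalty $P$ and an output $Y$ whose distance to $\mathcal M\bar w$ is $O(P^{1/\nu})$. Until Theorem 3.1 we assume that the matrices in $\mathcal M$ have entries in $[0,1)$.

Put
$$\lambda=2^{-8},\qquad h_k=8^{-k}.$$
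A *digit* is an $s\times(d+1)$ matrix with entries in $\lambda^3\mathbb Z\cap[0,1)$. Constants, including those in $O(\cdot)$, never depend on the initial state, the control, or the indices $j,k,K$.

A *counter program* is a finite directed multigraph with a start vertex $q_0$, acting on finitely many integer counters that are initially zero. Each edge carries one of the following instructions:

- increase or decrease a counter by one;
- test that a counter is zero, or that it is nonnegative;
- emit a digit and multiply all counters by $8$.

A *run* is a finite or infinite path from $q_0$ along which all tests succeed. The emissions divide it into *stages* $0,1,\dots$, and stage $k$ ends with the emission of a digit $D_k$.

**Proposition 3.1** *There are a counter program and a constant $C_0$ with the following properties.*

*(i) In every run, stage $k$, complete or not, has at most $C_04^k$ instructions.*

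*(ii) If a run emits $D_0,\dots,D_{K-1}$, then $\operatorname{dist}\big(\sum_{k<K}\lambda^{3k}D_k,\mathcal M\big)\le C_02^{-22K/\nu}$.*

*(iii) Every $M\in\mathcal M$ equals $\sum_{k\ge0}\lambda^{3k}D_k$ for the digits of some infinite run.*

**Proof** Consider the following Turing machine. In stage $k$ it keeps $D_0,\dots,D_{k-1}$, guesses $D_k$, and calls the generator with input $l=\lfloor22(k+1)/\nu\rfloor$. It emits $D_k$ if the generator accepts with an output within $2^{1-l}$ of $\sum_{j\le k}\lambda^{3j}D_j$. Otherwise it stops. This gives (ii), and it gives (iii) because $\lambda^{3(k+1)}\le2^{-l}$. Stage $k$ takes time $O(2^k)$ and space $O(k+1)$.

Replace each tape by two binary stacks. Their heights in stage $k$ are at most $l_0(k+1)$ for a fixed integer $l_0$. Split each stack into $l_0$ stacks by distributing its symbols cyclically. Store each new stack, preceded by a leading $1$, in a counter, whose value is then less than $2^{k+2}$.

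A push or pop is a multiplication or division by two, and it costs $O(2^k)$ instructions with an auxiliary counter. The branch "the counter is nonzero" is implemented by a decrement followed by a nonnegativity test. After each emission, divide all counters by $8$, which again costs $O(2^k)$ instructions. This proves (i). □

We now turn the program into a control system.

**The graph.** Put $\beta(0)=0$, $\beta(k)=1$ for odd $k$, and $\beta(k)=2$ for even $k>0$. Using three copies of the program, we may assume that the current vertex determines $\beta(k)$ during stage $k$.

Replace each emission by four consecutive instructions, called *guess*, *check*, *pay* and *sync*. Then subdivide every instruction into three *arcs*. The middle arc carries the instruction, and the outer two are *idle*. The resulting graph has no loops, and any two vertices are joined by at most one arc, counting both directions. The last arc of each sync has *gain* $\chi=1/8$, and all other arcs have gain $\chi=1$. The emission and the multiplication of the counters are deemed to occur at the end of the arc of gain $1/8$.

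**The state.** The state $x$ consists of $w\in\mathbb R^d$, a clock $\tau$, a vector $z$ with one entry for each vertex, and the following *registers*: a vector $N$ with one entry for each counter, a scalar $c$, and three *banks*
$$(\omega^\beta,\eta^\beta,\rho^\beta)\in\mathbb R^{d+1}\times\mathbb R^s\times\mathbb R^{s\times(d+1)},\qquad\beta=0,1,2.$$
Here $\omega^0$ is not a new variable; it stands for $\bar w$. We write $\mathbf i_q$ for the unit vector of the vertex $q$.

For the four instructions that emit $D$ in stage $k$, denote the *old bank* $\beta(k)$ by $(\omega,\eta,\rho)$ and the *new bank* $\beta(k+1)$ by $(\omega',\eta',\rho')$. Let $r,r'$ be the first entries of $\omega,\omega'$, and define the affine maps
$$a(x)=\eta-D\omega-\lambda^2\eta',\qquad b(x)=\omega'-\lambda\omega.$$

**The control.** Put $R=(d+1)/\lambda$, and fix an integer horizon
$$T\ge10+6\sum_{k\ge0}(C_04^k+3)h_k.$$
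The control is a triple $(\hat x,v,\Pi)$, where $\hat x$ is a claimed value of the state and $\Pi$ is a matrix with $s$ rows. The state equation is $\dot x=v$, and all entries of $x(0)$ lie in $[0,1]$.

The control takes values in the union $\Sigma$ of the following polytopes, called *modes*. In every mode $|\hat x|\le1+RT$ and $\dot\tau=1$. All other velocities, and $\Pi$, vanish unless stated otherwise. In particular, $w$ is constant.

- *Start:* $\hat\tau\le2$, and the velocities of $z$ and of the registers have arbitrary entries in $[-R,R]$.
- *Wait:* $2\le\hat\tau\le3$, $\hat z=\mathbf i_{q_0}$, $\hat N=0$, $\hat c=1$.
- *Rest:* $\hat\tau\ge3$, $\hat z=0$.
- *Arc $(q,q')$ of gain $\chi$:* $\hat\tau\ge3$, $\hat z\in\mathbb R_+\mathbf i_q+\mathbb R_+\mathbf i_{q'}$, $\dot z=-\mathbf i_q+\chi\mathbf i_{q'}$.

On a middle arc we also require $\hat\tau\ge4$, together with the conditions of its instruction.

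- *Increase or decrease:* $\dot N_i=1$ or $\dot N_i=-1$.
- *Test:* $\hat N_i=0$ or $\hat N_i\ge0$.
- *Guess:* the velocity of the new bank has arbitrary entries in $[-R,R]$.
- *Check:* $a(\hat x)=0$, $b(\hat x)=0$, $\hat\rho=\hat rD+\lambda^2\hat\rho'$, and $|\hat\eta'|,|\hat\rho'|\le R\hat r'$.
- *Sync:* $\hat c=\hat r'$.
- *Pay:* this arc has two modes. The first has no further conditions. In the second, the *paying mode*,
$$\dot c=-1,\quad a(\hat x)=0,\quad b(\hat x)=0,\quad|\hat r|,|\hat\rho'|\le\frac{\hat c}\lambda,\quad\Pi=\frac{\hat r\,\nabla a+\lambda\hat\rho'\,\nabla b}{1-\lambda}. \tag{5}$$

The Jacobians $\nabla a$ and $\nabla b$ are constant, so all modes are rational polytopes. For each control we fix a measurable choice of a mode containing its value. With $e=x-\hat x$, define
$$Y_0=\eta^0(T)-\int_0^T\Pi e\,dt,\qquad P_0=\int_0^T\|e\|^2dt. \tag{6}$$

**Proposition 3.2** *For every initial state and every $M\in\mathcal M$, there is a control with values in $\Sigma$ such that $P_0=0$ and $Y_0=M\bar w$.*

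**Proof** Take the run of Proposition 3.1(iii), and put $M_k=\sum_{j\ge k}\lambda^{3(j-k)}D_j$. We keep $\hat x=x$ throughout.

The start mode is available for at least one unit of time. Use it to steer $z,N,c$ to the values required by the wait mode, $(\eta^0,\rho^0)$ to $(M\bar w,M)$, and the other banks to zero. Wait until $\tau=3$, and then follow the run, spending the time $h_k$ on each arc of stage $k$. At each vertex $q$ of that stage we have $z=h_k\mathbf i_q$, and $N$ is $h_k$ times the vector of counters. Hence the tests are satisfied. The first idle arc ends at $\tau=4$.

In the guess of stage $k$, move the new bank to $\lambda^{k+1}(\bar w,M_{k+1}\bar w,M_{k+1})$. The distance to be covered is at most $R\lambda^k\le Rh_k$. The check holds because $M_k=D_k+\lambda^3M_{k+1}$. Use the paying mode for the time $(1-\lambda)\lambda^k\le h_k$. This lowers $c$ from $\lambda^k$ to $\lambda^{k+1}$, so (5) and the sync condition hold.

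The stages accumulate at a time less than $T$, at which $z=0$. Use the rest mode afterwards. □

We next show that a control with a small penalty follows a genuine run for many stages. In the next two propositions $K$ is a sufficiently large integer and
$$P_0\le\varepsilon:=2^{-22K}. \tag{7}$$
Let $T_0$ be the time at which $\tau=3$.

**Proposition 3.3** *Under (7), there is a run consisting of $K$ complete stages, together with consecutive time intervals starting at $T_0$, one for each of its instructions, such that the following hold on the interval of an instruction of stage $k$.*

*(i) The modes of its middle arc are used for a time at least $h_k/2$.*

*(ii) Whenever $|e|<h_k/10$, either one of these modes is used, or $\Pi$ and the velocities of all registers vanish.*

**Proof** Let $Z$ be the set of times at which $|e|>\varepsilon^{1/3}$ or $|\tau-3|\le\varepsilon^{1/3}$. Its measure is at most $3\varepsilon^{1/3}$. Outside $Z$, the wait mode is used when $5/2\le\tau\le3$, and the rest mode or an arc is used when $\tau>3$.

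Since the velocities are bounded, there is $\zeta=C\varepsilon^{1/3}$, with $C\ge3$, such that $|z(T_0)-\mathbf i_{q_0}|\le\zeta$, $|N(T_0)|\le\zeta$, and
$$\text{for every }t\ge T_0,\text{ all entries of }z(t)\text{ are at least }-\zeta,\text{ and at most two exceed }\zeta. \tag{8}$$

We construct inductively times $T_0=t_0<\dots<t_j$ and a path $q_0,\dots,q_j$ on which all counter tests succeed. Let $h$ be the product of the gains along this path, and let $\mathbf n$ be the resulting integer vector of counters. The inductive estimates are
$$|z_{q_j}(t_j)-h|\le C_1(j+1)\zeta,\qquad|z_q(t_j)|\le2\zeta\ \ (q\ne q_j),\qquad|N(t_j)-h\mathbf n|\le C_2(j+1)^2\zeta. \tag{9}$$
We also require that each arc of stage $k$ take a time at most $2h_k$. By the choice of $T$, the construction then stays within the horizon.

Suppose that fewer than $K$ stages are complete. Then $j=O(4^K)$ by Proposition 3.1(i), and hence
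$$(j+1)^2\zeta=O(2^{4K-22K/3})=O(2^{-K/3}h_K).$$
All errors in (9) are therefore $o(h)$, uniformly in $j$, as $K\to\infty$.

Write $q=q_j$. Let $t_{j+1}$ be the first time after $t_j$ at which $z_q=2\zeta$, or $t_j+2h$ if that comes earlier. On $[t_j,t_{j+1}]\setminus Z$ we have $\hat z_q>0$, so only arcs incident to $q$ are used.

Consider such an arc, with other end $q'$, and let $\sigma$ be the time for which it is used in this interval. No other arc incident to $q$ changes $z_{q'}$. Therefore
$$z_{q'}(t_{j+1})=\begin{cases}-\sigma+O(\zeta)&\text{if the arc enters }q,\\ \chi\sigma+O(\zeta)&\text{if it leaves }q.\end{cases}$$
Since $z_q(t_{j+1})>\zeta$, property (8) gives $\sigma=O(\zeta)$ for every entering arc and for all but at most one leaving arc. On the other hand, the speed bound gives $t_{j+1}-t_j\ge h/(2R)$. So there is a leaving arc $(q,q_{j+1})$ that is used on the whole interval, apart from a set of measure $O(\zeta)$. Consequently
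$$z(t)=z(t_j)+(t-t_j)(-\mathbf i_q+\chi\mathbf i_{q_{j+1}})+O(\zeta),\qquad t_j\le t\le t_{j+1}. \tag{10}$$

It follows that $z_q$ reaches $2\zeta$ at the time $t_{j+1}=t_j+z_q(t_j)+O(\zeta)<t_j+2h$, and that
$$z_{q_{j+1}}(t_{j+1})=\chi z_q(t_j)+O(\zeta).$$
By (8), the remaining entries of $z(t_{j+1})$ lie in $[-\zeta,\zeta]$. The increment of $N$ is $t_{j+1}-t_j$ times the velocity prescribed by the arc, up to $O(\zeta)$. The constants in these $O(\zeta)$ terms do not depend on $C_1$ or $C_2$. Choosing first $C_1$, then $C_2$, and then $K$ large, we obtain (9) for $j+1$.

If the arc carries a counter test, it is used at some time outside $Z$, and at that time $\hat N=h\mathbf n+o(h)$. Since $\mathbf n$ is an integer vector, the test succeeds. This completes the induction. By Proposition 3.1(i), it reaches the end of stage $K-1$. Assertion (i) is clear from the construction.

For (ii), formula (10) gives
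$$\max\{z_q,z_{q_{j+1}}\}\ge h/9-o(h)\ge h/10\quad\text{on }[t_j,t_{j+1}].$$
If $|e|<h/10$, then $\hat\tau>2$ and $\hat z$ has a positive entry at $q$ or at $q_{j+1}$. The mode is then the wait mode, or belongs to an arc incident to one of these two vertices. All such arcs are idle, except the middle arc of the current instruction. □

Under (7), the register $\eta^0$ can still be wrong by an amount of order $\sqrt\varepsilon$. The integral in (6) removes this error.

**Proposition 3.4** *Under (7), the digits of the run in Proposition 3.3 satisfy*
$$Y_0=\sum_{k<K}\lambda^{3k}D_k\bar w+O(\varepsilon).$$

**Proof** Put $\delta_k=8^k\sqrt\varepsilon$. Then
$$\delta_k\le\lambda^k\ \ (k\le K),\qquad\delta_K=\lambda^K,\qquad\sum_{k\ge0}\lambda^k\delta_k^2\le2\varepsilon,\qquad\lambda^{3K}\le\varepsilon. \tag{11}$$
Let $[T_k,T_{k+1}]$ be the time interval of stage $k$, and let $Z_k$ be its subset on which $|e|\ge h_k/10$. The measure of $Z_k$ is at most $100\delta_k^2$.

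Denote by $(\omega_k,\eta_k,\rho_k)$ the contents of the bank $\beta(k)$ at the time $T_k$. Let $r_k$ be the first entry of $\omega_k$, and put $c_k=c(T_k)$. Note that $\omega_0=\bar w$. Finally, put
$$M_k=\sum_{k\le j<K}\lambda^{3(j-k)}D_j,\qquad M_K=0.$$

*Step 1: the initial phase.* Before $T_0$, a middle arc can be used only when $|e|\ge1$. Once $\tau\ge9/4$, the start mode can be used only when $|e|\ge1/4$. Both sets of times have measure $O(\varepsilon)$. Only the start mode moves bank $0$, so
$$\int_0^{T_0}\Pi e\,dt=O(\varepsilon),\qquad\eta^0(T)=\eta_0+O(\varepsilon). \tag{12}$$
At some time with $9/4\le\tau\le11/4$ we have $|e|\le\sqrt{2\varepsilon}$, and the mode is then the wait mode. From that time until $T_0$, the register $c$ changes by $O(\varepsilon)$. Hence $c_0=1+O(\delta_0)$.

*Step 2: the registers.* Fix $k<K$. By Proposition 3.3(ii), the following statements hold during stage $k$, up to errors $O(\delta_k^2)$:

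- the old bank contains $(\omega_k,\eta_k,\rho_k)$ throughout;
- the new bank contains $(\omega_{k+1},\eta_{k+1},\rho_{k+1})$ after the guess;
- $c=c_{k+1}$ after the pay instruction.

By Proposition 3.3(i), each of the check and sync modes is used at some time at which $|e|\le\sqrt{2\varepsilon/h_k}\le2\delta_k$. Therefore
$$a_k:=\eta_k-D_k\omega_k-\lambda^2\eta_{k+1}=O(\delta_k),\qquad b_k:=\omega_{k+1}-\lambda\omega_k=O(\delta_k), \tag{13}$$
and
$$\rho_k=r_kD_k+\lambda^2\rho_{k+1}+O(\delta_k),\qquad|\eta_{k+1}|,|\rho_{k+1}|\le Rr_{k+1}+O(\delta_k),\qquad c_{k+1}=r_{k+1}+O(\delta_k).$$
Solving the recursion for $\omega_k$ forwards, we get
$$\omega_k=\lambda^k\bar w+O(\delta_k),\qquad c_k=\lambda^k+O(\delta_k)\qquad(k\le K). \tag{14}$$
In particular, $c_K$, $\eta_K$ and $\rho_K$ are $O(\lambda^K)=O(\delta_K)$. Moreover,
$$\rho_k-\lambda^kM_k=\lambda^2(\rho_{k+1}-\lambda^{k+1}M_{k+1})+O(\delta_k).$$
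Solving this recursion backwards from $K$ and using $8\lambda^2<1$, we get
$$\rho_k=\lambda^kM_k+O(\delta_k)\qquad(k\le K). \tag{15}$$

*Step 3: the payment in stage $k$.* By (5), in any paying mode
$$|\Pi|\le C(c_++|e|). \tag{16}$$
After $T_0$, the register $c$ increases only in the start mode. Thus $c\le c_k+O(\varepsilon)$ after $T_k$. On $Z_k$ we therefore have $c_+=O(\lambda^k)=O(|e|)$, and so $|\Pi e|=O(|e|^2)$.

Let $I_k$ be the set of times in $[T_k,T_{k+1}]\setminus Z_k$ at which a paying mode is used. By Proposition 3.3(ii), these times and this mode belong to the pay instruction of stage $k$. By (14),
$$\operatorname{meas}I_k=c_k-c_{k+1}+O(\delta_k^2)=(1-\lambda)\lambda^k+O(\delta_k).$$
On $I_k$ we have $a(x)=\nabla a\,e$ and $b(x)=\nabla b\,e$. Using (13)–(15), we find
$$\begin{aligned}(1-\lambda)\Pi e&=\hat r\,a(x)+\lambda\hat\rho'\,b(x)\\&=r\,a(x)+\lambda\rho'\,b(x)+O(|e|^2)\\&=\lambda^k(a_k+\lambda^2M_{k+1}b_k)+O(\delta_k^2+|e|^2).\end{aligned}$$
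Integrating and using $\delta_k\le\lambda^k$, we obtain
$$\int_{T_k}^{T_{k+1}}\Pi e\,dt=\lambda^{2k}(a_k+\lambda^2M_{k+1}b_k)+O\Big(\lambda^k\delta_k^2+\int_{T_k}^{T_{k+1}}|e|^2dt\Big). \tag{17}$$

*Step 4: the remaining time.* After $T_K$ the control need not follow a run. Let $I_K$ be the set of times after $T_K$ at which a paying mode is used. We have $\dot c=-1$ on $I_K$, and $\dot c=0$ at the other times after $T_K$, apart from a set of measure $O(\varepsilon)$. Integrating the derivative of $c_+^3$ and using (11), we get
$$\int_{I_K}c_+^2\,dt\le\tfrac13(c_K)_+^3+O(\varepsilon)=O(\varepsilon).$$
By (16),
$$\int_{T_K}^T|\Pi e|\,dt\le C\int_{I_K}(c_+^2+|e|^2)\,dt=O(\varepsilon). \tag{18}$$

*Step 5: cancellation.* From $M_k=D_k+\lambda^3M_{k+1}$ and the definitions in (13) we have the exact identity
$$\eta_k-M_k\omega_k=a_k+\lambda^2M_{k+1}b_k+\lambda^2(\eta_{k+1}-M_{k+1}\omega_{k+1}).$$
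Hence
$$\eta_0-M_0\bar w=\sum_{k<K}\lambda^{2k}(a_k+\lambda^2M_{k+1}b_k)+\lambda^{2K}\eta_K.$$
The last term is $O(\lambda^{3K})=O(\varepsilon)$. By (11), (12), (17) and (18), the sum equals $\int_0^T\Pi e\,dt+O(\varepsilon)$. Thus $Y_0=M_0\bar w+O(\varepsilon)$. □

We can now state the main result of this section.

**Theorem 3.1** *Let $\nu\ge1$ be an integer, and let $\mathcal M\subset\mathbb R^{s\times(d+1)}$ belong to $\mathcal C(\nu/22)$. There is a linear-quadratic problem with objectives $(Y,P)\in\mathbb R^s\times\mathbb R_+$, whose first $d$ state variables are constant, such that the following hold for all $\alpha=(w,\alpha')\in[0,1]^n$.*

*(i) For every $M\in\mathcal M$, some control gives $P=0$ and $Y=M\bar w$.*

*(ii) Every control satisfies $\operatorname{dist}(Y,\mathcal M\bar w)\le CP^{1/\nu}$.*

**Proof** A rational translation and dilation bring the entries of $\mathcal M$ into $[0,1)$. They are undone by scaling $Y$ and adding an affine function of the constant state $w$. So the preceding construction applies.

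Consider a control with values in $\Sigma$. By Propositions 3.1(ii) and 3.4,
$$\operatorname{dist}(Y_0,\mathcal M\bar w)\le C2^{-22K/\nu}$$
for every sufficiently large $K$ that satisfies (7). Take the largest such $K$, or let $K\to\infty$ if $P_0=0$. If there is no such $K$, then $P_0$ is bounded away from zero, while $Y_0$ is bounded. In all cases
$$\operatorname{dist}(Y_0,\mathcal M\bar w)\le CP_0^{1/\nu}. \tag{19}$$

Take $A$ and $p$ from Lemma 2.1. For a control $u$ with values in $[0,1]^m$, put $(\hat x,v,\Pi)=Au$ and
$$Y=Y_0,\qquad P=P_0+\int_0^Tp(u)\,dt.$$
After rescaling time to $[0,1]$, this is a linear-quadratic problem. Assertion (i) follows from Proposition 3.2 and a measurable selection.

For (ii), choose a measurable function with values in $\Sigma$ at $L^1$-distance at most $C\int_0^Tp(u)\,dt$ from $Au$. On uniformly bounded controls, $Y_0$ and $P_0$ are Lipschitz for the $L^1$-norm, uniformly in $\alpha$. Thus the new control has penalty at most $CP$, and its output is within $CP$ of $Y$. Since $P$ is bounded, (19) gives (ii). □

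## 4 Frontier Maps of Multi-objective Optimal Control Problems

Our first main result compares linear-quadratic problems with general polynomial ones.

**Theorem 4.1** *(i) Let $\mathcal M\subset\mathbb R^{s\times(d+1)}$ belong to $\mathcal C(1/22)$, and let $\kappa\in\mathbb Q$. Then a linear-quadratic problem realizes $\Gamma_{\mathcal M,\kappa}$. In particular, it has the domination property, and*
$$\mathcal F(w,\alpha')=\operatorname{Min}\Gamma_{\mathcal M,\kappa}(w)\qquad\text{for all }(w,\alpha')\in[0,1]^n.$$

*(ii) Conversely, for every polynomial problem there are $\kappa\in\mathbb N$ and a set $\mathcal M\subset\mathbb R^{s\times(n+1)}$ in $\mathcal C(2)$ such that*
$$\operatorname{cl}F(\alpha)+\mathbb R^s_+=\Gamma_{\mathcal M,\kappa}(\alpha)+\mathbb R^s_+\qquad\text{for all }\alpha\in[0,1]^n.$$

For semialgebraic problems the necessary and the sufficient conditions coincide.

**Theorem 4.2** *For a multifunction $E:[0,1]^d\rightrightarrows\mathbb R^s$, the following are equivalent.*

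*(a) There is a semialgebraic problem with $n\ge d$ such that $E(w)=\operatorname{cl}F(w,0)+\mathbb R^s_+$ for all $w$.*

*(b) $E=\Gamma+\mathbb R^s_+$, where $\Gamma$ has nonempty compact values, is Hölder continuous for $d_H$, and has its graph in $\mathcal C(\infty)$.*

*Under (b), the problem can be chosen so that $\mathcal F(w,0)=\operatorname{Min}\Gamma(w)$ for all $w$.*

The cases $d=0$ and $s=1$ of Theorem 4.1 give the following corollary.

**Corollary 4.1** *(i) Every set $\mathcal M\subset\mathbb R^s$ in $\mathcal C(1/22)$, no two distinct points of which are comparable, is the frontier of a linear-quadratic problem for all $\alpha\in[0,1]^n$.*

*(ii) Let $V:[0,1]^d\to\mathbb R$ be Lipschitz and quickly computable, and let $V-\kappa\|\cdot\|^2$ be concave for some $\kappa\in\mathbb N$. Then there is a linear-quadratic problem with one objective whose minimum is attained and equals $V(w)$ for all $(w,\alpha')\in[0,1]^n$.*

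The necessary conditions rest on the following lemma.

**Lemma 4.1** *Let $\varphi$ be a polynomial map with rational coefficients. Let the initial state range over a product of rational compact intervals, some of which may be points, and assume that the trajectories exist on $[0,1]$ and are uniformly bounded. Then the closure of the set of pairs $(x(0),x(1))$ belongs to $\mathcal C(2)$.*

**Proof** Write $\varphi(x,u)=\Phi(x)\mu(u)$, where $\mu(u)\in\mathbb R^l$ is a vector of monomials. For $h=2^{-k}$, every trajectory satisfies
$$x((j+1)h)=x(jh)+h\Phi(x(jh))\mu_j+O(h^2),$$
where $\mu_j$ is the mean of $\mu(u)$ over the $j$th step. The possible means are exactly the convex combinations of $l+1$ points of $\mu([0,1]^m)$.

The generator guesses the initial state and, at each step, these $l+1$ control values and their weights, all on the grid of mesh $h$. It performs the recursion without the remainder, rounding to $2k$ digits. Between steps it stores only the initial state, the current state and $j$.

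By the discrete Gronwall inequality, for large $k$ every output is within $O(h)$ of a pair $(x(0),x(1))$, and every such pair is within $O(h)$ of an output. The space is $O(k)$, and the time is $2^kk^{O(1)}$. □

**Proof of Theorem 4.1** (i) Apply Theorem 3.1 with $\nu=1$ and an integer constant $C$, and put
$$J=Y+(\kappa\|w\|^2+CP)\mathbf 1.$$
This is a linear-quadratic problem, since $w$ is a constant state. Theorem 3.1(i) gives the first inclusion in (4). By Theorem 3.1(ii), for every control there is $M\in\mathcal M$ with $Y+CP\mathbf 1\ge M\bar w$ componentwise. This is the second inclusion.

(ii) By Gronwall's inequality, the second derivatives of $J(\cdot,u)$ on $[0,1]^n$ are bounded uniformly in $u$. Choose $\kappa\in\mathbb N$ so that all components of $J(\cdot,u)-\kappa\|\cdot\|^2\mathbf 1$ are concave. Let $M(\alpha_0,u)$ be the matrix of the tangent affine map of this function at $\alpha_0$. Then
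$$M(\alpha_0,u)\bar\alpha+\kappa\|\alpha\|^2\mathbf 1\ge J(\alpha,u),$$
with equality for $\alpha_0=\alpha$. If $\mathcal M$ is the closure of the set of these matrices, then
$$\operatorname{cl}F(\alpha)\subset\Gamma_{\mathcal M,\kappa}(\alpha)\subset\operatorname{cl}F(\alpha)+\mathbb R^s_+.$$
Adjoin the running costs to (2), and then the variational equations with respect to the initial state. The extended system is polynomial and has uniformly bounded trajectories. The matrix $M(\alpha_0,u)$ is a polynomial, with rational coefficients, in its initial and terminal states. Hence $\mathcal M\in\mathcal C(2)$ by Lemma 4.1. □

**Proof of Theorem 4.2** Assume (a), and put $\Gamma(w)=\operatorname{cl}F(w,0)$. The maps $w\mapsto J((w,0),u)$ are Hölder continuous uniformly in $u$. Thus $\Gamma$ is Hölder continuous, and its graph is the closure of the set of pairs $(w,J((w,0),u))$.

After the running costs are adjoined to the state, this graph is the image of the set in Lemma 4.1 under a continuous semialgebraic map defined over $\mathbb Q$. Call the generator of that set with a fixed multiple of $k$ as input, and evaluate the map by bisection. By Hölder continuity this generates $\operatorname{gph}\Gamma$, and the space is linear. So (b) holds.

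Assume (b). Choose integers $\nu$ and $l$ such that $\operatorname{gph}\Gamma\in\mathcal C(\nu/22)$ and $\Gamma$ has the Hölder exponent $1/l$. Apply Theorem 3.1, without parameters, to the set $\operatorname{gph}\Gamma\subset\mathbb R^{d+s}$, and write its output as $Y=(Y',Y'')\in\mathbb R^d\times\mathbb R^s$. The error bound, Hölder continuity and boundedness give an integer $C$ such that
$$\operatorname{dist}(Y'',\Gamma(w))\le C\big(|Y'-w|+P^{1/\nu}\big)^{1/l}$$
for all controls and all $w\in[0,1]^d$.

Adjoin $w$ as a constant state. Adjoin the running integrals in $Y$ and $P$ as states that start at zero. Then
$$J=Y''+C\big(|Y'-w|+|P|^{1/\nu}\big)^{1/l}\mathbf 1$$
is a continuous semialgebraic function of the terminal state. As in the preceding proof, $\Gamma(w)\subset F(w,0)\subset\Gamma(w)+\mathbb R^s_+$. This gives (a) and the last assertion. □

**Proof of Corollary 4.1** Assertion (i) is immediate. For (ii), put $W=V-\kappa\|\cdot\|^2$, let $l\in\mathbb N$ be a Lipschitz constant of $W$, and define
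$$W^*(\xi)=\max_{w\in[0,1]^d}\big(W(w)-\langle\xi,w\rangle\big).$$
By concavity, $W(w)=\min_{|\xi|\le l}(W^*(\xi)+\langle\xi,w\rangle)$. Since $W^*$ is Lipschitz, Theorem 4.1(i) applies to $\mathcal M=\{(W^*(\xi),\xi):|\xi|\le l\}$ as soon as $W^*$ is quickly computable.

To maximize a concave Lipschitz function of one variable, evaluate it with error at most $\delta$ at the two trisection points. Discard the outer third on the side of the smaller computed value. By concavity, this lowers the maximum by at most $2\delta$. Hence $O(k)$ rounds with $\delta=2^{-2k}$ give the maximum up to $O(2^{-k})$. Partial maxima of concave Lipschitz functions are concave and Lipschitz, so the procedure can be nested $d$ times. Since $d$ is fixed, the time is polynomial and the space is linear. □

We finish with three examples on the first-order behavior of linear-quadratic frontier maps. In all of them $\alpha\in(0,1)^n$.

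**Example 4.1** *There is a linear-quadratic problem with two objectives whose frontier is a Lipschitz curve, and for which $\operatorname{gph}\mathcal F$ is Clarke regular at no point.*

We use a computable version of the classical construction of a Lipschitz function with maximal Clarke subdifferential. Divide the binary digits of $\xi\in[0,1]$ into consecutive blocks of lengths $2,3,4,\dots$. For almost every $\xi$, only finitely many blocks consist entirely of zeros. Let $\sigma(\xi)$ be $1$ or $-1$ according as their number is even or odd, and put $\psi(\xi)=\int_0^\xi\sigma$.

On a dyadic interval that fixes the blocks of length at most $l$, the mean of $\sigma$ is
$$\pm\prod_{j>l}(1-2^{1-j})\in(-1,1).$$
Thus $\psi'$ takes both values $1$ and $-1$ in every interval. On a general dyadic interval the mean has the same form, with at most one more explicit factor for the incomplete block. For a $k$-digit number $\xi$, the interval $[0,\xi]$ is a union of at most $k$ dyadic intervals, and the products can be truncated after $O(k)$ factors. So $\psi$ is quickly computable.

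By Corollary 4.1(i), the strictly decreasing curve $\{(\xi,\psi(\xi)-2\xi):0\le\xi\le1\}$ is the frontier of a linear-quadratic problem for all $\alpha$. The vectors $\pm(1,1)$ and $\pm(3,1)$ are Fréchet normals to it on dense subsets. Its Clarke tangent cone is therefore $\{0\}$ at every point, while its Bouligand tangent cone is not.

**Example 4.2** *For every $\vartheta>0$ there is a linear-quadratic problem with two objectives and the following property. Over $0<y_1<1$, its frontier is the graph of a Lipschitz function of $(\alpha_1,y_1)$, and for every $\alpha$,*
$$D_C^*\mathcal F(\alpha,y)(y^*)=\mathbb R\times\{0\}^{n-1}\qquad\text{for all }y^*\in\mathbb R^2, \tag{20}$$
*at all such frontier points whose coordinate $y_1$ lies outside a set of measure less than $\vartheta$.*

Choose $j_0\ge4$ with $2^{3-j_0}<\vartheta$, and put
$$\psi(\xi)=-\max_{j\ge j_0}\big(4^{-j}-\operatorname{dist}(\xi,2^{-j}\mathbb Z)\big)_+.$$
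This function is $1$-Lipschitz and $1$-periodic. It is quickly computable, because only the indices $j\le k$ matter at precision $2^{-k}$. Apply Theorem 4.1(i), with $d=1$ and $\kappa=0$, to the affine maps
$$w\mapsto(\xi,\ \psi(\xi)-2\xi),\qquad w\mapsto(\xi+w,\ \psi(\xi)-2\xi-2w),\qquad\xi\in[-1,1].$$
For each $w$ they describe two strictly decreasing curves. Over $0<y_1<1$ the frontier is therefore
$$y_2=\phi(w,y_1):=-2y_1+\min\{\psi(y_1),\psi(y_1-w)\}.$$

Let $S$ be the set of nonisolated zeros of $\psi$. Its complement has measure at most $2^{2-j_0}$ in each period. Since $\psi<0$ at all dyadic rationals, every neighborhood of a point of $S$ contains a component of $\{\psi<0\}$. On such a component $\psi$ is locally piecewise affine, and both slopes $\pm1$ occur.

Suppose that $y_1\in S$ and $y_1-w\in S$. For each $w$, this excludes a set of $y_1\in(0,1)$ of measure less than $\vartheta$. Move one of these two arguments into a nearby component, keeping the other fixed. We find open sets, arbitrarily close to $(w,y_1)$, on which $\phi$ is affine with any of the gradients
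$$(0,-1),\quad(0,-3),\quad(-1,-1),\quad(1,-3).$$
The corresponding normals $\pm(\nabla\phi,-1)$ span $\mathbb R^3$. Hence the Clarke normal cone to $\operatorname{gph}\phi$ is $\mathbb R^3$, which proves (20).

For a given process and a given $y^*$, the adjoint equation determines at most one vector $\alpha^*$. As the process varies, these vectors form a bounded set. So the coderivative in (20) is not contained even in their closed convex hull. This does not contradict [17, Theorem 4.1], which assumes regularity and also an epi-Lipschitzian set of controls. It shows that, under box constraints, the adjoint formula can fail on a part of the frontier of positive length for every parameter in an open set, although the data are linear-quadratic and the domination property holds.

**Example 4.3** *There is a single linear-quadratic problem with one objective for which no algorithm decides, given a rational $\alpha$, whether $\operatorname{gph}\mathcal F$ is Clarke regular at the point above $\alpha$.*

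Fix a universal Turing machine. If it halts on the input $i\ge2$ after $t_i$ steps, put $\theta_i=2^{-i-t_i-3}$. Let $S$ consist of $[0,1]\times\{0\}$ and the points $(2^{-i},\pm\theta_i)$ for all halting inputs $i$. At precision $2^{-k}$, only the inputs with $i+t_i\le k$ matter, so $S\in\mathcal C(1/22)$. By Theorem 4.1(i),
$$V(w)=\min_{(\xi,\theta)\in S}\big((w-\xi)^2+\theta(w-\xi)-\theta^2\big)$$
is a linear-quadratic value function.

The terms with index $i$ are negative only when $|w-2^{-i}|<2\theta_i\le2^{-i-2}$, and the intervals $|w-2^{-i}|\le2^{-i-2}$ are pairwise disjoint. Thus $V$ has a corner at $2^{-i}$ if the machine halts on $i$, and vanishes near $2^{-i}$ otherwise. The graph is Clarke regular there only in the second case.
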